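# Adaptation to the ideal penalty in nested model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal penalty of a model is the gap between the risk and the training error of its empirical risk minimizer. General oracle inequalities with fast rates replace it by an upper bound, derived from a margin condition or from local uniform convergence. We ask whether the expected ideal penalty itself can serve as the remainder term. For nested models it can, whatever the bounded loss and the distribution. A data-driven procedure satisfies an oracle inequality with leading constant one, whose remainder is a constant multiple of the expected ideal penalty at a smaller sample size $k$, plus a term of order $1/n$. With $M$ models and confidence $1-e^{-x}$, a number of observations $n$ of order $k(x+\ln\min\{M,\ln k\})$ is necessary and sufficient. We also determine how this number trades off against the constant. Finally, we show that the ideal penalty cannot be replaced by the estimation error, even for two nested finite models.

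**Keywords:** adaptivity; empirical risk minimization; ideal penalty; margin condition; model selection; oracle inequalities

## 1 Introduction

This paper is about the remainder term of oracle inequalities. We introduce the question in binary classification, where all our lower bounds are proved. The upper bounds hold for any bounded loss.

The data are $n$ independent copies of a pair $(X,Y)\in\mathcal X\times\{0,1\}$ with unknown law $P$, and $P_n$ is their empirical measure. We identify a classifier $u$ with its loss $f=\mathbf 1_{u(X)\ne Y}$. Its risk is then $Pf$, and its excess risk is $P(f-f^\star)$, where $f^\star$ is the loss of the Bayes classifier. A model is a set $\mathcal F_m$ of such functions. In this set, $f_m$ minimizes $Pf$ and $\widehat f_m$ minimizes $P_nf$. Given $M$ models, one looks for a data-dependent $\widetilde f$ such that

$$
P(\widetilde f-f^\star)\le C\min_{m\le M}\{P(f_m-f^\star)+R_m\},\tag{1}
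$$

with $C$ close to one and small remainders $R_m$.

### 1.1 Local margin conditions

Remainders below $n^{-1/2}$ are usually obtained from the margin condition of Mammen and Tsybakov [18]. Arlot and Bartlett [2], following Koltchinskii [13], let this condition depend on the model:

$$
\forall f\in\mathcal F_m,\qquad P(f-f^\star)\ge\varphi_m\Big(\sqrt{\operatorname{var}_P(f-f^\star)}\Big).\tag{2}
$$

Here $\varphi_m$ is convex, non-decreasing and zero at the origin. If $\varphi_m(z)=h_mz^2$ and the model has VC dimension $V_m$, the corresponding remainder has order $V_m\ln(n)/(nh_m)$.

They call a procedure *strongly margin adaptive* if it attains such remainders without knowing the $\varphi_m$. They prove that local Rademacher penalties do so for nested models, and that no procedure does so for a certain pair of non-nested models.

### 1.2 The ideal penalty

Penalties are designed to imitate the ideal penalty

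$$
\operatorname{pen}_{\rm id}(m)=(P-P_n)\widehat f_m .
$$

The remainder in [2, Theorem 1] contains the penalty actually used, and Remark 1 of that paper takes $\mathbb E[\operatorname{pen}_{\rm id}(m)]$ as the right size for it. A local Rademacher complexity need not have this size. It can be of order one when the ideal penalty is zero (Section 6.1). This suggests the following question.

*For nested models, can (1) hold with $R_m$ of the order of the expected ideal penalty, with no assumption on $P$ or on the complexity of the models?*

Such a procedure would benefit from every reason for which empirical minimization generalizes in one of the models. A local margin condition is one such reason. Stability is another, and it can operate where uniform convergence fails [22].

### 1.3 Related results

Resampling estimates of the expected ideal penalty go back to Efron [11]. They yield oracle inequalities in specific problems, such as regression on histograms [1]. For general models, hold-out estimates give the desired remainder up to an additive term of order $n^{-1/2}$ [5], which erases fast rates. That term can be reduced under a margin condition shared by all the candidates [19, 21].

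The closest results are those of [2], [13] and Bartlett [4], the last of which has leading constant one for nested models. All of them rest on a comparison of $P$ and $P_n$ that is uniform over each model. The data-driven excess risk bounds of [14] also involve suprema over localized classes. Bartlett, Mendelson and Philips [7] show that bounds of this kind can be far above the risk of the empirical minimizer, and that a sharp bound cannot always be recovered from the data.

Lawrence et al. [15] select among trained candidates by means of empirical Bernstein bounds relative to one reference candidate. This adapts to the distance to the optimum in stochastic convex optimization, up to iterated logarithms. Our rule also works on trained candidates, but it compares each of them with all its predecessors.

We know of no earlier general oracle inequality whose remainder is the expected ideal penalty plus a term of order $1/n$.

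### 1.4 Our results

Let $\pi_m(k)$ be the expected ideal penalty for a sample of size $k$. Theorem 1 gives, for every nested family and every $P$, with probability at least $1-e^{-x}$,

$$
P\widetilde f\le\min_{m\le M}\{Pf_m+A\,\pi_m(k)\}+C\,\frac{x+\ln M}{n},
\qquad
\ln A\asymp 1+\frac kn\big(x+\ln\min\{M,\ln n\}\big).
$$

At fixed confidence, a constant $A$ therefore costs at most a factor $\ln\ln n$ in sample size, however many models there are. The same procedure is strongly margin adaptive (Corollary 1).

Theorem 2 shows that this order of $\ln A$ is optimal. Theorem 3 shows that the result fails if $\pi_m(k)$ is replaced by the smaller quantity $\mathbb E[P(\widehat f_m-f_m)]$.

Section 2 fixes the framework. The upper bounds are in Section 3 and the lower bounds in Section 4. Section 5 presents the two general results behind Theorem 1. Section 6 is a discussion, and Section 7 contains the proofs.

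## 2 The empirical minimization framework

Let $\xi_1,\dots,\xi_n$ be independent with law $P$ on a space $\Xi$. Let $\mathcal F$ be a set of measurable functions $\Xi\to[0,1]$, and let

$$
\mathcal F_1\subset\mathcal F_2\subset\dots\subset\mathcal F_M\subset\mathcal F .
$$

We assume that $Pf$ has minimizers $f^\star$ in $\mathcal F$ and $f_m$ in $\mathcal F_m$. For every $k$, $P_k$ denotes the empirical measure of a $k$-sample from $P$. We assume that a measurable minimizer $\widehat f_m^{(k)}$ of $P_kf$ over $\mathcal F_m$ has been chosen, with ties broken in any way.

The expected ideal penalty is

$$
\pi_m(k):=\mathbb E\big[(P-P_k)\widehat f_m^{(k)}\big]=p_1(m,k)+p_2(m,k),
$$

where, as in [3],

$$
p_1(m,k):=\mathbb E\big[P(\widehat f_m^{(k)}-f_m)\big]\ge0,\qquad
p_2(m,k):=\mathbb E\big[P_k(f_m-\widehat f_m^{(k)})\big]\ge0 .
$$

By exchangeability, $\pi_m(k)$ is also the mean increase of the loss at $\xi_1$ when $\xi_1$ is replaced by an independent copy in the training sample. Every replace-one stability bound is therefore a bound on $\pi_m(k)$.

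We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The letter $C$ denotes numerical constants, which we have not tried to make small.

## 3 Adaptation to the ideal penalty for nested models

### 3.1 The procedure

We first define a rule that selects from an ordered list $g_1,\dots,g_N$ of functions $\Xi\to[0,1]$, using a sample of size $n$ and a parameter $x\ge1$. Put

$$
t:=x+\ln\big(4\min\{N,\,2+\log_2n\}\big),\qquad \Lambda:=1782 .
$$

Let $P_n^*$ be the empirical measure of $n$ independent draws from $P_n$, and let $\mathbb E^*$ be the expectation over these draws. Define

$$
\operatorname{pen}(i):=\mathbb E^*\max_{j\le i}\Big\{P_n(g_i-g_j)+\Lambda(P_n^*-P_n)(g_i-g_j)+\Lambda\sqrt{\tfrac tn\operatorname{var}_{P_n}(g_i-g_j)}\Big\}
$$

and

$$
\widehat\imath\in\arg\min_{i\le N}\{P_ng_i+\operatorname{pen}(i)\}.\tag{3}
$$

The penalty is non-negative, because the term $j=i$ vanishes. It is localized by the offset $P_n(g_i-g_j)$, in the spirit of [17].

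Given $x\ge1$ and an integer $k\le n/4$, the estimator $\widetilde f$ is built as follows.

1. From the first $\lfloor n/2\rfloor$ observations, form $B:=\min\{\lceil x\rceil+1,\lfloor n/(2k)\rfloor\}$ disjoint blocks of size $k$.
2. Let $\widehat f_{m,b}$ be the empirical minimizer over $\mathcal F_m$ on block $b$. List these $N=MB$ functions by increasing $m$.
3. Apply (3) to this list, using the remaining observations and the parameter $x+1$. Let $\widetilde f$ be the selected function.

The last step uses only the table of validation losses. It requires no further optimization over the models.

### 3.2 General result

**Theorem 1.** *There is a numerical constant $C$ with the following property. Let the models be nested, let $x\ge1$ and $1\le k\le n/C$, and put*

$$
y:=x+\ln\min\{M,\ln n\}.
$$

*For every distribution $P$, with probability at least $1-e^{-x}$,*

$$
P(\widetilde f-f^\star)\le\min_{m\le M}\Big\{P(f_m-f^\star)+C\exp\Big(\frac{Cky}{n}\Big)\,\pi_m(k)\Big\}+C\,\frac{x+\ln M}{n}.\tag{4}
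$$

The proof is in Section 7.1.

**Remark 1.**

1. For $k=\lfloor n/(Cy)\rfloor$, the factor in front of $\pi_m(k)$ is a numerical constant. For $k=\lfloor\varepsilon n/C\rfloor$ with $\varepsilon\le1$, it is at most $C(e^x\ln n)^\varepsilon$.
2. Taking $x=\ln n$ gives a bound in expectation. The factor is then constant for $k$ of order $n/\ln n$, and the additive term is $C\ln(nM)/n$.
3. The block size need not be chosen. If the minimizers for all $k\le n/C$ are put in one list, ordered by $m$, the same proof gives (4) with a minimum over $k$ as well. In that case $y=x+\ln\ln n$, and $\ln M$ becomes $\ln(nM)$ in the last term.

### 3.3 Strong margin adaptivity

Any bound on $\pi_m(k)$ can be inserted in (4). Under a local margin condition, the exponential factor can also be removed. Let $\varphi_m^\star(z)=\sup_{v\ge0}\{zv-\varphi_m(v)\}$.

**Corollary 1.** *In the setting of Theorem 1, assume (2) for every $m$, and let $\varepsilon\in(0,1)$. With probability at least $1-e^{-x}$,*

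$$
\begin{aligned}
P(\widetilde f-f^\star)\le\min_{m\le M}\Big\{&(1+\varepsilon)P(f_m-f^\star)+10\,P(\widehat f_{m,1}-f_m)+3\pi_m(k)\\
&+\varphi_m^\star\Big(C\sqrt{\frac{y}{\varepsilon^2n}}\Big)\Big\}+C\,\frac{x+\ln M}{n}.
\end{aligned}
$$

The proof is in Section 7.1.

Take $k=\lfloor n/C\rfloor$. The local complexities of [2, Section 3.2] dominate $(P-P_k)(\widehat f_m^{(k)}-f_m)$ with high probability, so they control the second and third terms. Up to constant factors in the remainder and in the sample size, we thus recover the guarantee of [2, Corollary 1].

The dependence on $M$ is also better. When $\varphi_m(z)=h_mz^2$, the term $\ln(M)/(nh_m)$ of [2] is replaced by

$$
\frac{\ln\min\{M,\ln n\}}{nh_m}+\frac{\ln M}{n}.
$$

## 4 Lower bounds for nested models

In this section the loss is the 0–1 loss and $\mathcal X$ is finite. An estimator may be randomized and may return a classifier outside the models.

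### 4.1 The exponential factor is necessary

**Theorem 2.** *There is a numerical constant $k_0$ such that, for all $k\ge k_0$ and $M\ge2$, some nested family of at most $M$ finite models has the following property. Let $2\le A\le k$ and $x\ge3$. Suppose that an estimator based on $n$ observations satisfies, for every $P$,*

$$
P\widetilde f\le\min_m\{Pf_m+A\,\pi_m(k)\}+k^{-3/4}\tag{5}
$$

*with probability at least $1-e^{-x}$. Then*

$$
\ln A\ge\frac{k}{2560\,n}\big(x+\ln\min\{M,\ln k\}\big).
$$

*If $M=2$ and (5) holds instead in expectation for every $P$, then $\ln A\ge k\ln(k)/(5120\,n)$.*

The proof is in Section 7.2.

**Remark 2.**

1. Suppose that $k$ is large, $k\le n/C$, $3\le x\le\ln k$, and $M$ is at most polynomial in $k$. The additive term in (4) is then below $k^{-3/4}$. Replacing $\ln k$ by $\ln n$ changes $ky/n$ by at most one. Hence the smallest attainable $A\ge2$ satisfies $\ln A\asymp1+ky/n$.
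2. In particular, the loss of $\ln\ln n$ in sample size at fixed confidence is unavoidable, and so is the loss of $\ln n$ in expectation. These resemble the prices of adaptive testing [23] and of pointwise adaptive estimation [16], and the proof uses the same kind of testing argument.
3. The additive term in (4) is also necessary. List all $M=2^d$ classifiers $u_1,\dots,u_M$ on $d\ge2$ points. Let the $m$th model consist of the first $m$, and break ties in favour of the largest index. If $Y=u_m(X)$, then $Pf_m=\pi_m(k)=0$. For $x\ge5$, the lower bound for noiseless learning [12] forces an additive term of order $\min\{1,(x+\ln M)/n\}$.

### 4.2 The estimation error cannot replace the ideal penalty

One might hope to keep only $p_1$ in the remainder, and so to compete with the true risks of the empirical minimizers. Nestedness is not enough for this.

**Theorem 3.** *For every integer $V\ge1$ there are two finite models $\mathcal F_1\subset\mathcal F_2$ with the following property. For every $n\ge1$ and every estimator based on $n$ observations, some $P$ satisfies both*

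$$
\min_{m\in\{1,2\}}\ \sup_{k\ge2V}\ \mathbb E\big[P(\widehat f_m^{(k)}-f^\star)\big]\le e^{-V/64}
\qquad\text{and}\qquad
\mathbb P\Big(P(\widetilde f-f^\star)\ge\frac1{4\sqrt n}\Big)\ge\frac14 .
$$

The proof is in Section 7.2.

With $V=\lfloor\sqrt n\rfloor$, the better empirical minimizer has an excess risk smaller than any power of $n$, while no estimator can guarantee more than the slow rate. In the example, the minimizer over $\mathcal F_2$ overfits pure noise so strongly that it almost never falls in $\mathcal F_1$. The two estimators then behave like the two singletons of [2, Theorem 2]. This overfitting leaves $p_1$ negligible, but $p_2$ detects it.

The term $p_2$ alone is not enough either. It vanishes for any model containing a classifier of zero risk, however large the model is.

## 5 General lists of candidates

### 5.1 A general oracle inequality

Theorem 1 comes from a property of the rule (3) that does not involve models. For deterministic functions $g_1,\dots,g_N$ and $\theta>0$, define

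$$
\Gamma_i(k):=\mathbb E\max_{j\le i}P_k(g_i-g_j),\qquad
w_i(\theta):=\max_{j\le i}\Big\{\theta\sqrt{\operatorname{var}_P(g_j-g_i)}-P(g_j-g_i)\Big\}.
$$

Both quantities are non-negative. The first is the mean amount by which the predecessors of $g_i$ appear to beat it on $k$ observations.

**Theorem 4.** *Let $g_1,\dots,g_N$ take values in $[0,1]$, let $x\ge1$, and put $L=12\Lambda$. If $1\le k\le n/(8L^2)$, the rule (3) satisfies, with probability at least $1-e^{-x}$,*

$$
Pg_{\widehat\imath}\le\min_{i\le N}\Big\{Pg_i+3\Gamma_i(k)+3w_i\big(L\sqrt{t/n}\big)\Big\}+C\,\frac{x+\ln N}{n}.
$$

The proof is in Section 7.1. Its main tool is Lemma 1, a comparison inequality for maxima of sums of bounded vectors. The lemma allows us to change both the sampling distribution and the sample size, at a cost of order $(x+\ln N)/n$.

### 5.2 A small ideal penalty enforces a margin condition

In [2], variance terms such as $w_i$ are controlled through assumption (2). The next inequality controls them without any assumption.

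**Proposition 1.** *For every measurable $h:\Xi\to[-1,1]$, every $k\ge1$ and every $\theta>0$,*

$$
\theta\sqrt{\operatorname{var}_P(h)}-Ph\le64^{\,1+128k\theta^2}\,\mathbb E\big[(P_kh)_-\big]+23\,\theta^2 .
$$

The proof is in Section 7.3.

For $h=f-f_m$ with $f\in\mathcal F_m$, the expectation on the right is at most $p_2(m,k)$. So a model with a small ideal penalty cannot contain a nearly optimal $f$ for which $f-f_m$ has a large variance. Such an $f$ would beat $f_m$ on too many samples.

## 6 Discussion

### 6.1 Other procedures

The hold-out does not satisfy (4). Let $\mathcal X$ be a single point and $\mathbb P(Y=1)=1/2-n^{-1/2}$. Take the models of constant classifiers $\{0\}\subset\{0,1\}$. The first has no bias and $\pi_1=0$, so (4) gives an excess risk of order $x/n$. By the central limit theorem, both halves of the sample have a majority of ones with probability bounded away from zero. On that event the hold-out has excess risk $2n^{-1/2}$.

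Local complexities can be much larger than $\pi_m$. Let $X$ be uniform on $[0,1]$, let $Y=0$, and take the indicators of finite sets as a model. The ideal penalty is zero. All these classifiers have zero risk and one of them has empirical risk one, so the local modulus of continuity of $P_n-P$ equals one at every scale.

A less degenerate source of examples is Lipschitz, strongly convex minimization in a Hilbert space. There, stability gives $\pi_m(k)=O(1/k)$ although uniform convergence may fail [22].

These gains come with two limitations. Our procedure returns a minimizer trained on a subsample, and its constants are too large for practical use.

### 6.2 Must the models be nested?

Some structure is required. The singletons of [2, Theorem 2] have $\pi_m=0$, and (4) fails for them.

Regularization paths, however, are covered. Let $\Omega\ge0$ be a functional that vanishes somewhere on $\mathcal F$, and let $\lambda_1>\dots>\lambda_M>0$. The classes

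$$
\big\{(f+\lambda_j\Omega(f))/2:\ f\in\mathcal F,\ j\le m,\ \lambda_j\Omega(f)\le1\big\}
$$

are nested and take values in $[0,1]$. A minimizer $\widehat f_{\lambda_m}$ of $P_kf+\lambda_m\Omega(f)$ gives an empirical minimizer in the $m$th class. Hence (4) holds with $\min_f\{Pf+\lambda_m\Omega(f)\}$ in place of $Pf_m$, and $\mathbb E[(P-P_k)\widehat f_{\lambda_m}]$ in place of $\pi_m(k)$.

## 7 Proofs

We use three facts.

**(F1)** If $\Psi$ is convex, then $\mathbb E\Psi(P_k)$ is non-increasing in $k$. Indeed, $P_{k+1}$ is the average of its leave-one-out versions.

**(F2)** If $\mathbb ES=0$, $\mathbb ES^2=s^2>0$ and $\mathbb ES^4\le4s^4$, then

$$
\mathbb ES_+\ge s/4\qquad\text{and}\qquad\mathbb P(S\ge s/8)\ge1/64 .
$$

The first bound follows from Hölder's inequality $s^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$. The second follows from $\mathbb ES_+\le s/8+s\,\mathbb P(S\ge s/8)^{1/2}$.

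**(F3)** Let $\psi$ satisfy $P\psi=0$, $|\psi|\le b$ and $P\psi^2\le v$. Bernstein's inequality [19] gives

$$
\mathbb P(|P_n\psi|\ge u)\le2\exp\Big(-\frac{nu^2}{2v+2bu/3}\Big),\qquad
\mathbb P\Big(|P_n\psi|>\sqrt{\frac{2vs}n}+\frac{bs}{3n}\Big)\le2e^{-s}.
$$

If $Z$ is the maximum of $P_n\psi$ over finitely many such functions, Bousquet's inequality [8] implies that, with probability at least $1-e^{-s}$,

$$
Z\le2\,\mathbb EZ+\sqrt{2vs/n}+4bs/(3n).
$$

### 7.1 Oracle inequalities

We prove Theorem 4 and deduce Theorem 1 and Corollary 1 from it. Three supporting lemmas close the subsection.

**Proof of Theorem 4.** Put $a=(t+\ln N)/n$. Then $1/n\le a\le3(x+\ln N)/n$. We may assume $a\le1$, since the result is otherwise trivial.

Fix an index $i$ attaining the minimum in the statement. It is deterministic. Write

$$
h_j=g_j-g_i,\qquad \mu_j=Ph_j,\qquad \widehat\mu_j=P_nh_j .
$$

For a probability measure $Q$, let $\sigma_Q(j,j')=\sqrt{\operatorname{var}_Q(g_j-g_{j'})}$, and let $Q^{(n)}$ be the empirical measure of a fresh $n$-sample from $Q$. For $l\ge i$ and $\lambda\ge0$, set

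$$
Z_j^Q=(Q-Q^{(n)})h_j+\sigma_Q(i,j)\sqrt{t/n},\qquad
H_Q(\lambda,l)=\mathbb E\max_{j\le l}\{\lambda Z_j^Q-Qh_j\}.
$$

Expectations involving $Z^Q$ are over the fresh sample only. Thus $\operatorname{pen}(i)=H_{P_n}(\Lambda,i)$.

The function $H_Q$ is non-negative and non-decreasing in $l$. It is convex in $\lambda$ and, by Jensen's inequality, minimal at $\lambda=0$. It is therefore non-decreasing in $\lambda$ too.

Let $\lambda_0=192$ and $\epsilon=6/\lambda_0=1/32$, so that $\Lambda=9(1+\epsilon)\lambda_0$. Define

$$
R_l=H_P(3\lambda_0,l)+26\lambda_0a\qquad(l\ge i).
$$

*Step 1: deviations on all initial segments of the list.* Fix $l\ge i$ and a sign $\varsigma\in\{-1,1\}$, and let

$$
T=\max_{j\le l}\big\{\varsigma\lambda_0(P-P_n)h_j+\lambda_0\sigma_P(i,j)\sqrt{t/n}-\mu_j\big\}\ge0 .
$$

Lemma 2(i) with $Q=Q'=P$ gives $\mathbb ET\le R_l$. Taking the expectation of a single term, we get

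$$
0\le\lambda_0\sigma_P(i,j)\sqrt{t/n}\le\mu_j+R_l\qquad(j\le l).\tag{6}
$$

Put $\omega_j=\mu_j+2R_l$, so that $\omega_j\ge R_l>0$. Then

$$
\varsigma\lambda_0(P-P_n)h_j\le\mu_j+T\le\omega_j(1+T/R_l).
$$

Hence $Z=\max_{j\le l}\varsigma(P-P_n)h_j/\omega_j$ has expectation at most $2/\lambda_0$. By (6), we can apply (F3) to $Z$ with $v=n/(\lambda_0^2t)$ and $b=2/R_l$. With probability at least $1-e^{-t}$,

$$
Z\le\frac{4+\sqrt2}{\lambda_0}+\frac{8t}{3nR_l}\le\frac6{\lambda_0}=\epsilon .
$$

Since $Z_j^P\le3$, we have $H_P(3\lambda_0,N)\le10\lambda_0$, and so $R_N/R_i\le2n$. Group the indices $l\ge i$ according to $\lfloor\log_2(R_l/R_i)\rfloor$. There are at most $K=\min\{N,2+\log_2n\}$ groups, and $R_l$ varies by a factor less than two within each.

Apply the last display, with both signs, to the largest index of each group. Outside an event of probability at most $2Ke^{-t}$,

$$
|\widehat\mu_j-\mu_j|\le\epsilon(\mu_j+4R_l)\qquad\text{for all }l\ge i\text{ and }j\le l.\tag{7}
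$$

By Lemma 3, outside an event of probability at most $2e^{-t}$, we also have $|\sigma_{P_n}-\sigma_P|\le8\sqrt a$ for all pairs. The total exceptional probability is at most $4Ke^{-t}=e^{-x}$. From now on both properties are assumed. In particular, Lemma 2(i) applies between $P$ and $P_n$ in either direction.

*Step 2: the penalty of $i$ is small.* By (6), $\mu_j\ge-R_i$ for $j\le i$. Together with (7), this gives

$$
\widehat\mu_j\ge\mu_j/2-R_i\qquad(j\le i).\tag{8}
$$

Using (8) and then Lemma 2(i),

$$
\operatorname{pen}(i)\le\mathbb E\max_{j\le i}\{\Lambda Z_j^{P_n}-\mu_j/2\}+R_i\le\tfrac12H_P(6\Lambda,i)+R_i+26\Lambda a.\tag{9}
$$

*Step 3: later penalties are large.* Let $l>i$. By (7), $\widehat\mu_j\le(1+\epsilon)\mu_j+R_l/8$ for $j\le l$. Since $3(1+\epsilon)\lambda_0=\Lambda/3$, Lemma 2(i) yields

$$
(1+\epsilon)H_P(3\lambda_0,l)\le\mathbb E\max_{j\le l}\Big\{\frac\Lambda3Z_j^P-\widehat\mu_j\Big\}+\frac{R_l}8\le H_{P_n}(\Lambda,l)+9\Lambda a+\frac{R_l}8 .
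$$

As $26\lambda_0\le3\Lambda$, it follows that $R_l\le2H_{P_n}(\Lambda,l)+24\Lambda a$.

We now relate $H_{P_n}(\Lambda,l)$ to $\operatorname{pen}(l)$. Adding the same centred variable to every term of a maximum does not change its expectation. Therefore

$$
\operatorname{pen}(l)-\widehat\mu_l=\mathbb E^*\max_{j\le l}\big\{\Lambda(P_n-P_n^*)h_j+\Lambda\sigma_{P_n}(l,j)\sqrt{t/n}-\widehat\mu_j\big\}.
$$

The term $j=i$ shows that this is at least $\Lambda\sigma_{P_n}(l,i)\sqrt{t/n}$. The triangle inequality $\sigma_{P_n}(i,j)\le\sigma_{P_n}(l,j)+\sigma_{P_n}(l,i)$ then gives $H_{P_n}(\Lambda,l)\le2(\operatorname{pen}(l)-\widehat\mu_l)$. Hence

$$
R_l\le4(\operatorname{pen}(l)-\widehat\mu_l)+24\Lambda a.\tag{10}
$$

*Step 4: conclusion.* Let $l=\widehat\imath$, so that $\widehat\mu_l+\operatorname{pen}(l)\le\operatorname{pen}(i)$.

If $l\le i$, then (8) and $\operatorname{pen}(l)\ge0$ give $\mu_l\le2\operatorname{pen}(i)+2R_i$.

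If $l>i$, then (7) and (10) give

$$
(1-\epsilon)\mu_l\le\widehat\mu_l+\frac{R_l}8\le\frac{\widehat\mu_l+\operatorname{pen}(l)}2+3\Lambda a\le\frac{\operatorname{pen}(i)}2+3\Lambda a .
$$

In both cases, by (9) and the monotonicity of $H_P$,

$$
\mu_{\widehat\imath}\le2\operatorname{pen}(i)+2R_i+4\Lambda a\le5H_P(6\Lambda,i)+68\Lambda a .
$$

Finally, splitting each offset $\mu_j$ into two halves shows that

$$
H_P(6\Lambda,i)\le\tfrac12\,\mathbb E\max_{j\le i}\{L(P-P_n)h_j-\mu_j\}+\tfrac12\,w_i\big(L\sqrt{t/n}\big).
$$

By Lemma 2(ii), the expectation on the right is at most $\Gamma_i(k)+128L^3a$. This proves the theorem. ∎

**Proof of Theorem 1.** Condition on the first half of the sample. Apply Theorem 4 to the $n'\ge n/2$ remaining observations, with parameter $x+1$. The condition on $k$ holds when $C$ is large enough.

Since $B\le x+2$, we have $t\le6y$ and $x+1+\ln N\le C(x+\ln M)$. In particular, $\theta=L\sqrt{t/n'}$ satisfies $\theta^2\le Cy/n$.

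Let $g_i=\widehat f_{m,b}$ and $e_{m,b}=P(\widehat f_{m,b}-f_m)$. By nestedness, $g_j\in\mathcal F_m$ for all $j\le i$. With $P_k$ computed from a fresh sample, we deduce

$$
\Gamma_i(k)\le Pg_i-\mathbb E\min_{f\in\mathcal F_m}P_kf=e_{m,b}+p_2(m,k).\tag{11}
$$

For $j\le i$ we have $\mathbb E[(P_k(g_j-g_i))_-]\le\Gamma_i(k)$. Proposition 1 therefore gives

$$
w_i(\theta)\le64\,e^{Cky/n}\,\Gamma_i(k)+Cy/n .
$$

Since $y\le x+\ln M$, we obtain, with probability at least $1-e^{-x-1}$,

$$
P\widetilde f\le\min_{m,b}\big\{Pf_m+Ce^{Cky/n}\big(e_{m,b}+p_2(m,k)\big)\big\}+C\,\frac{x+\ln M}n.\tag{12}
$$

Now let $m$ attain the minimum in (4). The variables $e_{m,1},\dots,e_{m,B}$ are independent and non-negative, with mean $p_1(m,k)$. By Markov's inequality, with probability at least $1-e^{-x-1}$,

$$
\min_b e_{m,b}\le e^{(x+1)/B}p_1(m,k).
$$

As $\lfloor n/(2k)\rfloor\ge n/(4k)$, we have $(x+1)/B\le1+8kx/n$. Inserting this in (12) proves (4), because $2e^{-x-1}\le e^{-x}$. ∎

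**Proof of Corollary 1.** Keep the notation above, with $g_i=\widehat f_{m,1}$, and let $\rho=\varepsilon/6$. By (2) and the definition of $\varphi_m^\star$, every $f\in\mathcal F_m$ satisfies

$$
\theta\sqrt{\operatorname{var}_P(f-f^\star)}\le\rho\,P(f-f^\star)+\rho\,\varphi_m^\star(\theta/\rho).
$$

Apply this to $g_i$ and to $g_j$ with $j\le i$. The triangle inequality and $Pg_j\ge Pf_m$ give

$$
w_i(\theta)\le2\rho\,P(f_m-f^\star)+2e_{m,1}+2\rho\,\varphi_m^\star(\theta/\rho).
$$

Insert this bound and (11) in Theorem 4. ∎

The next lemma is a Sudakov–Fernique inequality for bounded summands. Its proof combines Lindeberg's replacement method with the soft maximum, a device used for comparisons of maxima in [9, 10]. We compare second-order terms only up to a constant factor, so no third-order error appears. The *oscillation* of a vector $u$ is $\max_ju_j-\min_ju_j$.

**Lemma 1.** *Let $U_1,\dots,U_r,V_1,\dots,V_r$ be independent centred random vectors in $\mathbb R^N$, each with oscillation at most $b$. Assume that, for some $\tau\ge0$ and all $\nu,j,j'$,*

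$$
\mathbb E(U_{\nu,j}-U_{\nu,j'})^2\le\tfrac14\,\mathbb E(V_{\nu,j}-V_{\nu,j'})^2+\tau .
$$

*Then, for every $c\in\mathbb R^N$,*

$$
\mathbb E\max_j\Big\{c_j+\sum_\nu U_{\nu,j}\Big\}\le\mathbb E\max_j\Big\{c_j+\sum_\nu V_{\nu,j}\Big\}+2b\ln N+\frac{r\tau}{4b}.
$$

**Proof.** Let $\beta=1/(2b)$ and $\Phi(z)=\beta^{-1}\ln\sum_je^{\beta z_j}$. Then $0\le\Phi(z)-\max_jz_j\le2b\ln N$.

The gradient $q(z)$ of $\Phi$ is a probability vector. The second derivative of $\Phi$ at $z$ in a direction $u$ is $\beta\operatorname{var}_{q(z)}(u)$, where

$$
\operatorname{var}_q(u)=\min_{\alpha\in\mathbb R}\sum_jq_j(u_j-\alpha)^2=\frac12\sum_{j,j'}q_jq_{j'}(u_j-u_{j'})^2 .
$$

If $u$ has oscillation at most $b$ and $s\in[0,1]$, then $q_j(z+su)/q_j(z)\in[e^{-1/2},e^{1/2}]\subset[1/2,2]$. Taylor's formula and the first expression for the variance give

$$
\frac\beta4\operatorname{var}_{q(z)}(u)\le\Phi(z+u)-\Phi(z)-\langle q(z),u\rangle\le\beta\operatorname{var}_{q(z)}(u).
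$$

Use the upper bound for $U_\nu$ and the lower bound for $V_\nu$. The linear terms have mean zero. By the second expression for the variance,

$$
\mathbb E\Phi(z+U_\nu)\le\mathbb E\Phi(z+V_\nu)+\beta\tau/2\qquad\text{for every }z .
$$

Replace the $U_\nu$ by the $V_\nu$ one at a time, conditioning on the other summands. ∎

**Lemma 2.** *With the notation of the proof of Theorem 4, the following hold.*

*(i) Suppose that $\sigma_Q\le\sigma_{Q'}+8\sqrt a$ for all pairs. For $\lambda>0$, $l\ge i$ and $c\in\mathbb R^l$,*

$$
\mathbb E\max_{j\le l}\{\lambda Z_j^Q-c_j\}\le\mathbb E\max_{j\le l}\{3\lambda Z_j^{Q'}-c_j\}+26\lambda a .
$$

*This remains true if $Q-Q^{(n)}$ is replaced by its opposite on the left.*

*(ii) If $\lambda\ge1$ and $1\le k\le n/(8\lambda^2)$, then*

$$
\mathbb E\max_{j\le i}\{\lambda(P-P_n)h_j-\mu_j\}\le\Gamma_i(k)+128\lambda^3\ln(N)/n .
$$

**Proof.** For any $Q$ and $\xi$, the vector $(Qh_j-h_j(\xi))_j$ has oscillation at most $2$.

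(i) Take independent $\zeta_\nu\sim Q$ and $\zeta'_\nu\sim Q'$ for $\nu\le n$, and put

$$
U_{\nu,j}=\pm\frac\lambda n\big(Qh_j-h_j(\zeta_\nu)\big),\qquad V_{\nu,j}=\frac{3\lambda}n\big(Q'h_j-h_j(\zeta_\nu')\big).
$$

Since $\sigma_Q^2\le2\sigma_{Q'}^2+128a$, Lemma 1 applies with $r=n$, $b=6\lambda/n$ and $\tau=128\lambda^2a/n^2$. Its error term is at most $(12+16/3)\lambda a$. The deterministic parts satisfy

$$
\lambda\sigma_Q(i,j)\sqrt{t/n}\le3\lambda\sigma_{Q'}(i,j)\sqrt{t/n}+8\lambda a .
$$

The total error is at most $26\lambda a$.

(ii) Let $r=\lfloor n/(8\lambda^2)\rfloor$, so that $r\ge k$ and $r\ge n/(16\lambda^2)$. Split $\{1,\dots,n\}$ into groups $I_1,\dots,I_r$ of size at most $2n/r$. With a fresh sample $\xi_1',\dots,\xi_r'$ from $P$, put

$$
U_{\nu,j}=\frac\lambda n\sum_{s\in I_\nu}\big(\mu_j-h_j(\xi_s)\big),\qquad V_{\nu,j}=\frac1r\big(\mu_j-h_j(\xi_\nu')\big).
$$

Since $2\lambda^2/(nr)\le1/(4r^2)$, Lemma 1 applies with $\tau=0$, $b=4\lambda/r$ and $c_j=-\mu_j$. It bounds the left-hand side by $\Gamma_i(r)+8\lambda\ln(N)/r$. By (F1), $\Gamma_i(r)\le\Gamma_i(k)$. ∎

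The last lemma is a standard bound on empirical standard deviations; see also [20].

**Lemma 3.** *With probability at least $1-2e^{-t}$, we have $|\sigma_{P_n}(j,j')-\sigma_P(j,j')|\le8\sqrt a$ for all $j,j'$.*

**Proof.** Let $s=t+2\ln N$, so that $s/n\le2a$. Fix $j<j'$, and put $\psi=g_j-g_{j'}-P(g_j-g_{j'})$ and $\sigma^2=P\psi^2$. By Hoeffding's inequality and (F3), with probability at least $1-4e^{-s}$,

$$
|P_n\psi|\le\sqrt{2s/n}\qquad\text{and}\qquad|P_n\psi^2-\sigma^2|\le\sigma\sqrt{8s/n}+4s/(3n).
$$

The second bound implies $|\sqrt{P_n\psi^2}-\sigma|\le\sqrt{8s/n}+\sqrt{4s/(3n)}$. Moreover, $\sigma_{P_n}(j,j')$ differs from $\sqrt{P_n\psi^2}$ by at most $|P_n\psi|$. The total is at most $5.4\sqrt{s/n}\le8\sqrt a$. A union bound over at most $N^2/2$ pairs concludes the proof. ∎

### 7.2 Lower bounds

For $0\le h\le1/2$, the Kullback–Leibler divergence between the Bernoulli laws with parameters $(1\pm h)/2$ is

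$$
h\ln\frac{1+h}{1-h}\le4h^2.\tag{13}
$$

**Proof of Theorem 2.** Let $J=\min\{M-1,\lfloor\frac14\log_2k\rfloor\}$ and $\mathcal X=\{0,1,\dots,J\}$. Let $u_0\equiv0$, and $u_j=\mathbf 1_{\{j\}}$ for $1\le j\le J$. We index the models by $j=0,\dots,J$. Model $j$ consists of the classifiers $u_0,\dots,u_j$.

Put $z=\sqrt{16\ln(8A^2)}$, so that $z>7$ and $z^2\le80\ln A\le80\ln k$. For $1\le j\le J$, let

$$
\alpha_j=4^{\,j-J-1},\qquad h_j=\frac z{\sqrt{k\alpha_j}},\qquad \Delta_j=\alpha_jh_j=z\sqrt{\frac{\alpha_j}k}.
$$

Since $\alpha_j\ge k^{-1/2}$, we have $\Delta_j\ge zk^{-3/4}$. We also have $h_j\le1/2$ if $k_0$ is large enough.

Define $P^0$ as follows. For $j\ge1$, $X=j$ with probability $\alpha_j$, and then $Y=1$ with probability $(1-h_j)/2$. With the remaining probability, $(X,Y)=(0,0)$. For $j\ge1$, let $P^j$ be the same law, except that $\mathbb P(Y=1\mid X=j)=(1+h_j)/2$.

Under $P^j$, the Bayes classifier is $u_j$. Disagreeing with it at a point $i\ge1$ adds $\Delta_i$ to the excess risk.

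*The ideal penalty of model $j$ under $P^j$.* Fix $j\ge1$. Put $D_0=0$ and $D_i=P_k[\mathbf 1_{X=i}(2Y-1)]$ for $i\ge1$, and let $\overline D_i=D_i-\mathbb ED_i$. The empirical minimizer is $u_I$, where $I$ maximizes $D_i$ over $0\le i\le j$.

We have $\mathbb ED_j=\Delta_j$ and $\mathbb ED_i\le0$ for $i<j$. So $I=j$ whenever $|\overline D_i|<\Delta_j/2$ for all $i\le j$. By (F3), with $v=\alpha_i$ and $b=2$,

$$
\mathbb P(I\ne j)\le\sum_{i=1}^j\Big(2e^{-z^24^{j-i}/16}+2e^{-3k\Delta_j/16}\Big)\le\frac1{2A^2}+2Je^{-k^{1/4}}\le\frac1{A^2}.
$$

The last step uses $A\le k$ and $k\ge k_0$. By the Cauchy–Schwarz inequality,

$$
\pi_j(k)=\mathbb E[\overline D_I-\overline D_j]\le\sum_{i=1}^j\mathbb E\big[|\overline D_i|\,\mathbf 1_{I\ne j}\big]\le\frac1A\sum_{i=1}^j\sqrt{\frac{\alpha_i}k}\le\frac{2\Delta_j}{Az}.
$$

Under $P^j$, inequality (5) therefore bounds the excess risk by $3\Delta_j/z<\Delta_j/2$.

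*Reduction to testing.* Let $\widetilde u$ be the classifier returned by the estimator. For $j\ge1$, consider the disjoint events

$$
E_j=\{\widetilde u(j)=1\text{ and }\widetilde u(i)=0\text{ for all }i>j\}.
$$

Since $\Delta_i$ increases with $i$, the excess risk under $P^j$ is at least $\Delta_j$ outside $E_j$. Hence $E_j$ has probability at least $1/2$ under $P^j$.

Under $P^0$, model $0$ has no bias and $\pi_0(k)=0$. So (5) bounds the excess risk by $k^{-3/4}<\Delta_1$, and $\bigcup_jE_j$ has probability at most $e^{-x}$. Some $E_j$ thus has probability at most $e^{-x}/J$ under $P^0$.

The divergence between Bernoulli laws with parameters $p$ and $q$ is at least $p\ln(1/q)-\ln2$. For this $j$, (13) and the data processing inequality give

$$
\frac{4nz^2}k\ge n\operatorname{KL}(P^j,P^0)\ge\frac{x+\ln J}2-\ln2\ge\frac{x+\ln J}4 .
$$

Consequently,

$$
n\ln A\ge k(x+\ln J)/1280.\tag{14}
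$$

For $k_0$ large enough, $J\ge\frac13\min\{M,\ln k\}$. Since $x\ge3$, the first claim follows.

Suppose now that $M=2$ and that (5) holds in expectation. Then $J=1$ and $\Delta_1=z/(2\sqrt k)$. By Markov's inequality, $E_1$ has probability at least $1/2$ under $P^1$, and at most $k^{-3/4}/\Delta_1\le k^{-1/4}$ under $P^0$. Thus (14) holds with $x=\frac14\ln k$, which is at least $3$ for $k_0$ large enough. ∎

**Proof of Theorem 3.** Let $\mathcal X=\{0,1,\dots,V\}$. The first model contains only the zero classifier. The second contains, in addition, every $u$ with $u(0)=1$.

Let $h=1/(2\sqrt n)$, and define $P^+$ and $P^-$ as follows. With probability $1/2$, $X=0$ and $Y$ is Bernoulli with parameter $(1\pm h)/2$. Otherwise $X$ is uniform on $\{1,\dots,V\}$ and $Y$ is an independent fair bit. A classifier has excess risk $h/2$ if it predicts the less likely label at $0$, and zero otherwise.

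By (13), the divergence between the laws of the two $n$-samples is at most $2nh^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, under $P^+$ or under $P^-$, the estimator has excess risk $h/2=1/(4\sqrt n)$ with probability at least $1/4$.

It remains to check the first assertion for both laws. Under $P^-$, the zero classifier is optimal, so $m=1$ works.

Under $P^+$, take a sample of size $k\ge2V$, and put

$$
S_i=\sum_{s\le k}\mathbf 1_{X_s=i}(2Y_s-1),\qquad T=S_0+\sum_{i=1}^V(S_i)_+ .
$$

Here $T$ is the number of training errors of the zero classifier, minus that of the best $u$ with $u(0)=1$. If $T>0$, then $\widehat f_2^{(k)}$ has zero excess risk.

For $i\ge1$, the variable $S_i$ is centred, with variance $v=k/(2V)\ge1$ and fourth moment at most $v+3v^2\le4v^2$. By (F2) and $\mathbb ES_0\ge0$,

$$
\mathbb ET\ge V\sqrt v/4=\sqrt{kV/32}.
$$

Changing one observation changes $T$ by at most $2$. The bounded differences inequality gives

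$$
\mathbb P(T\le0)\le\exp\big(-(\mathbb ET)^2/(2k)\big)\le e^{-V/64}.
$$

So $m=2$ works under $P^+$. ∎

### 7.3 Proof of Proposition 1

Write $\mu=Ph$ and $\sigma^2=\operatorname{var}_P(h)\le1$. Since $-\mu\le\mathbb E[(P_kh)_-]$, the claim holds when $\sigma\le23\theta$.

Assume now that $\sigma>23\theta$, and let $d=\lfloor1/(64\theta^2)\rfloor$. As $\theta<1/23$, we have $d\ge1/(128\theta^2)$, and hence $\sigma^2\ge4/d$. The variable $S=(P-P_d)h$ has variance $s^2=\sigma^2/d$, and

$$
\mathbb ES^4\le3s^4+4\sigma^2/d^3\le4s^4 .
$$

Since $s/8\ge\theta\sigma$, (F2) gives $\mathbb P(S\ge\theta\sigma)\ge1/64$.

Let $r=\lceil k/d\rceil$, so that $r\le1+128k\theta^2$. Split a sample of size $rd$ into $r$ blocks of size $d$. With probability at least $64^{-r}$, the preceding event occurs in every block, and then $-P_{rd}h\ge\theta\sigma-\mu$. Since $rd\ge k$, (F1) gives

$$
\mathbb E[(P_kh)_-]\ge\mathbb E[(P_{rd}h)_-]\ge64^{-r}(\theta\sigma-\mu).
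$$

This proves the proposition. ∎
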